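# Minimax rates for nonparametric regression from group testing data with dependent individuals and unequal group sizes

Claude

*Autonomous unpublished manuscript*

## Summary

We study nonparametric estimation of a conditional probability curve from group testing data when nobody is tested alone, and the members of a group share a random effect whose distribution is unspecified and unrelated to group size. If the sizes are bounded, the curve is not identifiable. If they have geometrically decreasing frequencies, and group prevalences lie in a known interval, we find the exponent of the pointwise minimax rate over Hölder classes. The exponent is determined by a harmonic measure, and is attained by a kernel estimator with signed weights that depend on group size. The rate is obtained up to constants in three regimes, and up to logarithms otherwise.

In particular, for a scalar covariate and group-specific curves and densities of smoothness two, suitable group sizes preserve the rate $N^{-2/5}$ known for $N$ independent individuals if group prevalences are only known to be at most some value below $2\sqrt5-4\approx0.472$. If that value exceeds $2\sqrt5-4$, no choice of sizes and no estimator preserves the rate. Uniformly root-$N$ consistent estimation of partially linear and single-index coefficients is impossible.

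*Some key words:* Harmonic measure; Minimax lower bound; Moment extrapolation; Random effect; Weighted estimator.

## 1. Introduction

In group testing (Dorfman, 1943), $N$ individuals are divided into $J$ groups of sizes $n_1,\ldots,n_J$, and one test is applied to each group. The $i$th member of the $j$th group has an observed covariate $X_{ij}$ and an unobserved binary status $Y_{ij}$. The test reports, possibly with error, the value of $\max_iY_{ij}$. The aim is to estimate $p(x)=\mathrm{pr}(Y_{ij}=1\mid X_{ij}=x)$.

Delaigle & Meister (2011) gave a nonparametric estimator of $p$. Delaigle et al. (2014) reduced its variance by attaching to each group a positive weight that depends on its size. For bounded sizes they obtained the usual nonparametric rates, for example $N^{-2/5}$ for a local-linear fit, and root-$N$ rates for the coefficients of partially linear and single-index models. See also Delaigle & Hall (2012, 2015) and Wang et al. (2014).

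This theory assumes independent individuals. However, groups often have unequal sizes because they are households, herds or catches of insects, whose members share an exposure. Chen et al. (2009) treated group testing regression with parametric random effects, and Lendle et al. (2012) and Comess et al. (2022) studied the effect of dependence on screening. Unequal sizes were used by Chen & Swallow (1990) to test the binomial model, and by Yang & Hong (2026) to learn a dilution curve. We know of no convergence rates for group testing regression when the dependence is left unspecified.

We determine how far the results of Delaigle et al. (2014) extend to that setting, when all groups have at least two members and the random effect is unrelated to size. With bounded sizes, no estimator is consistent for every random effect distribution. With geometric size frequencies, and group prevalences in a known interval, a reweighted estimator converges at a polynomial rate whose exponent cannot be improved. For such designs we characterise exactly the Hölder classes in which dependence has no cost in rate. We also find the best exponent over all choices of sizes.

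The problem is one of extrapolating moments from group sizes $2,3,\ldots$ to size one, and our tools have precedents in other areas. The role of harmonic measure in analytic continuation is classical. For power laws in noisy extrapolation, see Demanet & Townsend (2019), Trefethen (2020) and Brown & Grabovsky (2024). Lepski et al. (1999) used the duality of polynomial approximation and moment matching for lower bounds, and Singh & Singh (2026) studied what finitely many moments of a success probability identify.

Donoho & Liu (1991) and Polyanskiy & Wu (2021) showed that two-point bounds are sharp for linear functionals over convex classes. The latter paper and Polyanskiy et al. (2017) evaluated such bounds by complex analysis in other mixture problems. Here extrapolation interacts with smoothing, and our estimator uses a different amount of extrapolation at each resolution level.

## 2. Methodology

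### 2·1. Model

Let the sizes $n_j$ be nonrandom. To the $j$th group we attach an unobserved density $f_j$ on $\mathbb R^d$ and an unobserved function $m_j:\mathbb R^d\to[0,1]$. The pairs $(f_j,m_j)$ are independent, with a common distribution $\Pi$. Given these pairs, all individuals are independent, $X_{ij}$ has density $f_j$, and $\mathrm{pr}(Y_{ij}=0\mid X_{ij}=x)=m_j(x)$. Apart from the existence of densities, this is de Finetti's representation of infinitely exchangeable group members. Independent individuals correspond to a degenerate $\Pi$.

We observe the $X_{ij}$s and the indicators $Z_j$ of a negative test. Given the statuses, the tests are independent of one another and of all other variables, and

$$\mathrm{pr}(Z_j=1\mid Y_{1j},\ldots,Y_{n_jj})=p_2+\lambda\prod_{i=1}^{n_j}(1-Y_{ij}),\qquad\lambda=1-p_1-p_2 .$$

Here $p_1,p_2\in[0,1/2)$ are the known false positive and false negative probabilities.

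Put $g_j=f_jm_j$ and $Q_j=\int g_j$, so that $1-Q_j$ is the underlying prevalence in the $j$th group. With $f=E(f_j)$ and $g=E(g_j)$ we have $p=1-g/f$. We estimate $p$ at a fixed point, taken to be the origin.

Let $\mathcal C=[-1/2,1/2]^d$. For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $\mathcal C$: the sum of the supremum norms of the derivatives of order less than $s$, and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Let $\|\cdot\|_0$ be the supremum norm on $\mathcal C$. Given $0<a<b\le1$, $s>0$, $0\le t\le s$ and $L\ge1$, write $\mathcal P$ for the class of distributions $\Pi$ such that:

(H1) $a\le Q_j\le b$ almost surely;

(H2) $\|f\|_s\le L$, $\|g\|_s\le L$ and $f(0)\ge1/L$;

(H3) $\|f_j\|_t\le L$ and $\|g_j\|_t\le L$ almost surely.

Thus $s$ is the smoothness of the population curve, and $t$ that of the group-specific curves. The minimax risk is

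$$\mathcal R_J=\inf_{\hat p}\sup_{\Pi\in\mathcal P}E|\hat p-p(0)| .$$

Let $J_k$ be the number of groups of size $k$. For constants $c_0,C_0>0$ and $0<\theta\le1$, we consider the conditions:

(S1) $J_1=0$, and $J_k\le C_0J\theta^k$ for all $k\ge2$;

(S2) $\theta<1$, and $J_k\ge\lfloor c_0J\theta^k\rfloor$ for all $k\ge2$.

Both hold if $\theta<1$, $J_k=\lfloor J(1-\theta)\theta^{k-2}\rfloor$ for $k\ge3$, and the other groups have size two. Together they imply that $N\asymp J$ and $\max_jn_j=O(\log J)$. When $\theta=C_0=1$, (S1) says only that nobody is tested alone.

### 2·2. The weights

For a bounded function $\phi$, let

$$S_k(\phi)=\frac1{\lambda kJ_k}\sum_{j:n_j=k}(Z_j-p_2)\sum_{i=1}^k\phi(X_{ij}).$$

Conditioning on $(f_j,m_j)$ gives

$$E\{S_k(\phi)\}=E\Big(Q_1^{k-1}\int\phi g_1\Big).\tag{1}$$

The quantity we need, $\int\phi g$, is the missing case $k=1$. A weighted sum $\sum_{k\ge2}\psi_kS_k(\phi)$ is nearly unbiased for it if $1-\sum_{k\ge2}\psi_ku^{k-1}$ is small on $[a,b]$. Nonnegative weights cannot achieve this, because they make the sum at $u=b$ at least $b/a$ times the sum at $u=a$.

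To construct signed weights, assume that $b\theta<1$. Put $\sigma=b$ if $p_2=0$ and $\sigma=1$ if $p_2>0$. Define

$$R=(\sigma/\theta)^{1/2},\qquad D(z)=(a-z)(b-z)(R^2-az)(R^2-bz),$$

so that $R>b$, and let

$$\alpha=\int_0^aD(u)^{-1/2}\,du\Big/\int_{-R}^aD(u)^{-1/2}\,du\in(0,1).\tag{2}$$

We show in Section A·1 that $\alpha$ is the harmonic measure, at the origin, of the outer boundary of $\Omega=\{z\in\mathbb C:|z|<R\}\setminus[a,b]$. Equivalently, it is the probability that planar Brownian motion from the origin reaches $|z|=R$ before $[a,b]$.

With $I_0=\int_a^b|D(u)|^{-1/2}du$, define on $\Omega$

$$\Phi(z)=\exp\Big\{\frac\pi{I_0}\int_z^aD(\zeta)^{-1/2}\,d\zeta\Big\},$$

using the branch for which $D(0)^{1/2}>0$, and put $\Lambda=\Phi(-R)>1$. For $T\ge1$, let $r=1+\lfloor\log T/\log\Lambda\rfloor$. Our weights $\psi_k(T)$ are given by the Taylor expansion

$$P_T(z)=\frac{\Phi(z)^r+\Phi(z)^{-r}}{\Phi(0)^r+\Phi(0)^{-r}}=1-\sum_{k\ge2}\psi_k(T)z^{k-1}.\tag{3}$$

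They can be computed recursively from $DP_T''+D'P_T'/2=(\pi r/I_0)^2P_T$. Larger values of $T$ trade variance for a smaller extrapolation bias.

### 2·3. The estimator

Let $K$ be a bounded kernel supported on $\mathcal C$, with $\int K=1$ and vanishing moments of orders $1,\ldots,\lceil s\rceil-1$. Put $h_l=2^{-l}$, $K_l(x)=h_l^{-d}K(x/h_l)$, $\Delta_0=K_0$ and $\Delta_l=K_l-K_{l-1}$ for $l\ge1$. Under (S2), let $\bar k$ be the largest $k$ such that $c_0J\theta^k\ge1$. Define

$$\hat g=\sum_{l=0}^{\ell}\sum_{k=2}^{\bar k}\psi_k(T_l)\,S_k(\Delta_l),\qquad\hat p=1-\frac{\hat g}{\max(\hat f,1/L)},\tag{4}$$

where $\hat f=J^{-1}\sum_jn_j^{-1}\sum_ih^{-d}K(X_{ij}/h)$ with $h=J^{-1/(2s+d)}$.

To specify $\ell$ and the $T_l$s, let

$$\eta=2t+d,\qquad\delta=\alpha\eta/2-t,\qquad\kappa=\frac{\alpha s}{2\{s+\max(\delta,0)\}}.\tag{5}$$

We take $T_l^2=Jh_l^\eta y_l$, with $y_l$ and $\ell$ chosen as follows. If $\delta>0$ and $t<s$, then $y_l=\log J$ and $\ell$ is the largest integer with $h_\ell^s\ge(J\log J)^{-\kappa}$. In all other cases, $\ell$ is the largest integer with $Jh_\ell^\eta\ge1$, and we take $y_l=1$ if $\delta\ne0$ and $y_l=(\ell-l+1)\log J$ if $\delta=0$.

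Coarse features of $g$ are therefore extrapolated more heavily than fine ones. The construction uses the values of $a$, $b$, $s$, $t$ and $L$; we do not treat adaptation to them.

## 3. Asymptotic properties

### 3·1. Bounded group sizes

Below, $c$ and $C$ denote positive constants that depend only on the fixed quantities in Section 2, and rate statements are for all sufficiently large $J$. Proofs are in the Appendix. We start with bounded sizes, as assumed by Delaigle et al. (2014).

**Theorem 1.** *Assume that $b<1$ and $2\le n_j\le k^*$ for all $j$, and put $\tau=(b^{1/2}-a^{1/2})/(b^{1/2}+a^{1/2})$. There are two members of $\mathcal P$ that give the same distribution of the data, and whose values of $p(0)$ differ by at least $c\,\tau^{k^*-1}$, where $c$ does not depend on $k^*$. Conversely, if $J_k\to\infty$ for $k=2,\ldots,k^*$, then $\limsup_{J\to\infty}\mathcal R_J\le2\tau^{k^*-1}$.*

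Thus consistency over $\mathcal P$ requires unbounded sizes, although the unavoidable error decreases geometrically as consecutive sizes are added.

### 3·2. Minimax rates

The next theorem is our main result. Note that $\delta$ has the sign of $\alpha-2t/(2t+d)$.

**Theorem 2.** *Assume that $b<1$ and that (S1) and (S2) hold. Then $\mathcal R_J=J^{-\kappa+o(1)}$, with $\kappa$ as at (5). More precisely:*

*(i) if $\delta>0$ and $t=s$, then $\mathcal R_J\asymp J^{-s/(2s+d)}$;*

*(ii) if $\delta=0$ and $t=s$, then $\mathcal R_J\asymp J^{-s/(2s+d)}(\log J)^{d/(2s+d)}$;*

*(iii) if $\delta>0$ and $t<s$, then $\mathcal R_J\asymp(J\log J)^{-\kappa}$;*

*(iv) if $\delta<0$, then*

$$cJ^{-\alpha/2}(\log J)^{-t/(2t+d)}\le\mathcal R_J\le CJ^{-\alpha/2},$$

*and if $\delta=0$ and $t<s$ the same holds with the upper bound multiplied by $(\log J)^{1-\alpha}$.*

*The upper bounds are attained by $\hat p$ at (4). They need only (S2), and hold also for $b=1$. The lower bounds need only (S1), and hold also for $\theta=1$.*

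It follows that the rate $N^{-s/(2s+d)}$ for independent individuals is attainable under (S1) and (S2) if and only if $t=s$ and $\alpha>2s/(2s+d)$. In case (iv) extrapolation is the dominant difficulty, and further smoothness does not improve the exponent. In case (iii), roughness of the group-specific curves slows estimation of their smooth average. For example, $t=0$ gives $\kappa=\alpha s/(2s+\alpha d)$. Only in (iv) do we leave the power of the logarithm undetermined.

### 3·3. The best choice of group sizes

Suppose now that we know only an upper bound, $1-a$, for the group prevalences, and that we may use any sizes other than one.

**Corollary 1.** *Let $b=1$, and let $\mathcal R_J^*$ be the infimum of $\mathcal R_J$ over all $n_1,\ldots,n_J\ge2$. Then $\mathcal R_J^*=J^{-\kappa^*+o(1)}$, where $\kappa^*$ is given by (5) with $\alpha$ replaced by*

$$\alpha^*=\frac4\pi\arctan(a^{1/2}).$$

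*Every exponent smaller than $\kappa^*$ is attained with $N=O(J)$.*

*In particular, let $d=1$ and $s=t=2$. If $1-a<2\sqrt5-4$, there are sizes for which $\mathcal R_J=O(N^{-2/5})$. If $1-a>2\sqrt5-4$, there is $\epsilon>0$ such that $\mathcal R_J\ge N^{-2/5+\epsilon}$ for all large $J$ and all sizes $n_j\ge2$.*

The corollary does not decide whether the exact rate $N^{-2/5}$ is attainable at $1-a=2\sqrt5-4$. Table 1 shows that little is lost when group prevalences are moderate, even if the group-specific curves are only bounded.

Table 1. *Values of $\alpha^*$ and of the optimal exponent $\kappa^*$ when $d=1$ and $s=2$.*

| Bound on group prevalence | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\alpha^*$ | 0.966 | 0.909 | 0.784 | 0.590 | 0.390 |
| $\kappa^*$, $t=2$ | 0.400 | 0.400 | 0.392 | 0.295 | 0.195 |
| $\kappa^*$, $t=1$ | 0.395 | 0.385 | 0.360 | 0.295 | 0.195 |
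| $\kappa^*$, $t=0$ | 0.389 | 0.370 | 0.328 | 0.257 | 0.178 |

### 3·4. Prevalence, single-index and partially linear models

For independent individuals, Delaigle et al. (2014) used root-$N$ consistent estimators of three finite-dimensional parameters: $q_0=E(Q_1)$, the index vector $\beta$, and the linear coefficient $\gamma$. Since $\alpha<1$, the next theorem shows that none of these rates extends uniformly to our model.

**Theorem 3.** *Assume that $b<1$ and that (S1) holds.*

*(i) The minimax expected absolute error for estimating $q_0$ over $\mathcal P$ is at least $cJ^{-\alpha/2}/\log J$. If (S2) also holds, it is of exactly this order.*

*(ii) Let $d=2$, and let each $f_j$ be uniform on $\mathcal C$. Consider the members of $\mathcal P$ for which $p(x)=G(\beta^{\mathrm T}x)$, where $\beta$ is a unit vector with positive first component, $G$ is affine, and $|G'|$ exceeds a sufficiently small positive constant. Over this class, every estimator of $\beta$ has maximum expected error at least $cJ^{-\alpha/2}(\log J)^{-1/2}$.*

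*(iii) If instead the covariates are uniform on $[-1/2,1/2]\times\{-1/2,1/2\}$, the bound in (ii) holds for estimating $\gamma$ over the models that satisfy (H1) and $p(x)=G(x_1)+\gamma x_2$ with $G$ affine.*

We do not claim matching upper bounds in (ii) and (iii).

## 4. Imperfect tests and larger minimum group sizes

For independent individuals in groups of bounded size, known test errors affect only constants. Here they can affect the exponent. The false positive probability does not enter (2). However, when $b<1$, any $p_2>0$ increases $R$ from $(b/\theta)^{1/2}$ to $\theta^{-1/2}$. By the maximum principle this strictly decreases $\alpha$. The reason is that the weights rely on large groups, among which false negatives outnumber true negatives.

Confidentiality may require each group to have at least $k_0$ members, for a fixed $k_0>2$. The lower bounds apply unchanged. If (S2) holds only for $k\ge k_0$, the upper bounds in Theorem 2 hold for a modified estimator, with an extra factor $(\log J)^{k_0-2}$; see Section A·3. Hence the exponents $\kappa$ and $\kappa^*$ do not depend on the minimum size, provided it exceeds one.

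## A. Technical arguments

### A·1. Properties of $\Phi$

The only zeros of $D$ in $|z|\le R$ are $a$ and $b$, so $D^{-1/2}$ is single-valued on $\Omega$. Its integral around $[a,b]$ is $\pm2iI_0$. Therefore $\Phi$ is single-valued, analytic and nonzero on $\Omega$. It is real on $(-R,a)$, whence $\Phi(\bar z)=\overline{\Phi(z)}$.

The function $\Phi$ has continuous limits $\Phi_+$ and $\Phi_-$ on the upper and lower sides of $[a,b]$. Since $D<0$ on $(a,b)$, we have $|\Phi_\pm|=1$, and so $\Phi_-=1/\Phi_+$. On $|z|=R$ we have $D(z)=z^2|z-a|^2|z-b|^2$. Thus $D^{-1/2}dz$ is purely imaginary along that circle, and $|\Phi|=\Lambda$ there.

Consequently $\omega=\log|\Phi|/\log\Lambda$ is harmonic on $\Omega$ and continuous on the closed disc, and it equals 0 on $[a,b]$ and 1 on the circle. Moreover $\omega(0)=\alpha$. We shall use the bounds

$$\omega(z)\le1-c(R-|z|)\quad(|z|\le R),\qquad\omega(z)\ge\frac{\log(|z|/b)}{\log(R/b)}\quad(b\le|z|\le R).\tag{A1}$$

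The second follows from the maximum principle on the annulus. For the first, $1-\omega$ is bounded away from zero on $|z|\le(b+R)/2$. On the remaining annulus it therefore exceeds a positive multiple of $\log(R/|z|)$.

Finally, $T<\Lambda^r\le\Lambda T$ and $r\asymp\log(eT)$.

### A·2. Two lemmas

**Lemma A1.** *For $T\ge1$, $P_T$ is analytic on $|z|<R$, has real coefficients, and satisfies*

$$\sup_{[a,b]}|P_T|\le2T^{-\alpha},\qquad\sum_{k\ge2}\psi_k(T)^2R^{2k}\le CT^{2-2\alpha},\qquad\sum_{k\ge2}\frac{\psi_k(T)^2R^{2k}}k\le\frac{CT^{2-2\alpha}}{\log(eT)}.$$

*Proof.* Since $\Phi_-=1/\Phi_+$, the function $\Phi^r+\Phi^{-r}$ has equal limits on the two sides of $(a,b)$. By Morera's theorem it extends analytically across that interval. It is bounded, so the endpoints are removable singularities. It is real near the origin on the real axis, and throughout the disc

$$|P_T(z)|\le2\Lambda^{r\{\omega(z)-\alpha\}}.\tag{A2}$$

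This gives the first bound and, by Parseval's identity, the second. By (A1) and (A2), the area integral of $|P_T|^2$ over the disc is at most $CT^{2-2\alpha}/r$. That integral equals $\pi R^2+\pi\sum_{k\ge2}\psi_k(T)^2R^{2k}/k$, which proves the third bound. ∎

**Lemma A2.** *Let $U$ be uniform on $[a,b]$. For each $T\ge1$ there is $w_T:[a,b]\to[-1,1]$ such that the moments $\mu_k(T)=E\{U^kw_T(U)\}$ satisfy $cT^{-\alpha}\le\mu_1(T)\le CT^{-\alpha}$ and*

$$\sum_{k\ge2}k(1+\nu)^k\mu_k(T)^2R^{-2k}\le CT^{-2}\log(eT)$$

*whenever $0\le\nu\le c/\log(eT)$.*

*Proof.* For $T$ below any fixed constant we may take $w_T=1$, because $b<R$. For larger $T$, let

$$w_T(u)=(a/u)^2\,\mathrm{Im}\{\Phi_+(u)^{-r}\},\qquad\rho=Re^{-1/r}>b .$$

Apply the residue theorem to $F_k(z)=z^{k-2}\Phi(z)^{-r}$ between the circle $|z|=\rho$ and a contour shrinking to $[a,b]$. The anticlockwise integral over the inner contour tends to $-2i\int_a^bu^{k-2}\,\mathrm{Im}(\Phi_+^{-r})\,du$. Hence, for $k\ge0$,

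$$\mu_k(T)=\frac{\pi a^2}{b-a}\Big\{\mathop{\mathrm{Res}}_{z=0}F_k(z)-\frac{\rho^{k-1}}{2\pi}\int_0^{2\pi}e^{i(k-1)x}\Phi(\rho e^{ix})^{-r}dx\Big\}.\tag{A3}$$

By (A1), $|\Phi|^{-r}\le C/T$ on $|z|=\rho$. For $k=1$ the residue is $\Lambda^{-\alpha r}$. Since $\alpha<1$, this proves the bounds on $\mu_1(T)$ for large $T$. For $k\ge2$ the residue vanishes, and Bessel's inequality gives

$$\sum_{k\ge2}\mu_k(T)^2\rho^{-2k}\le CT^{-2}.\tag{A4}$$

If $\nu\le1/r$, then $k(1+\nu)^k\le re^{2k/r}=r(R/\rho)^{2k}$, and the result follows. ∎

### A·3. Upper bounds in Theorem 2

The estimator $\hat f$ has bias $O(h^s)$. By Jensen's inequality within groups, its variance is $O\{(Jh^d)^{-1}\}$. Thus $E|\hat f-f(0)|\le CJ^{-s/(2s+d)}$, which is of no larger order than any of the stated upper bounds. Since

$$|\hat p-p(0)|\le L|\hat g-g(0)|+L|\hat f-f(0)|,$$

it suffices to study $\hat g$.

*Step 1: bias.* Taylor expansion, (H2) and (H3) give

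$$\Big|\int K_\ell\, g-g(0)\Big|\le Ch_\ell^s,\qquad\Big|\int\Delta_lg_j\Big|+\Big|\int\Delta_lf_j\Big|\le Ch_l^t.\tag{A5}$$

We have $(b/R)^2\le\theta$ and $\theta^{\bar k}\le C/J$. By the Cauchy–Schwarz inequality and Lemma A1,

$$\sum_{k>\bar k}|\psi_k(T)|b^{k-1}\le CT^{1-\alpha}J^{-1/2}.\tag{A6}$$

Using (1), (3), Lemma A1 and $\sum_{l\le\ell}\Delta_l=K_\ell$, we deduce that

$$|E(\hat g)-g(0)|\le Ch_\ell^s+C\sum_lh_l^t\big(T_l^{-\alpha}+T_l^{1-\alpha}J^{-1/2}\big).$$

*Step 2: variance.* Consider a group of size $k$, and write $\bar\phi=k^{-1}\sum_i\phi(X_{ij})$. If $p_2=0$, then

$$E(Z_j\bar\phi^2\mid f_j,m_j)\le k^{-1}Q_j^{k-1}\int\phi^2g_j+Q_j^{k-2}\Big(\int\phi g_j\Big)^2.$$

If $p_2>0$, we use instead

$$E\{(Z_j-p_2)^2\bar\phi^2\mid f_j,m_j\}\le k^{-1}\int\phi^2f_j+\Big(\int\phi f_j\Big)^2.$$

Take $\phi=\sum_le_l\Delta_l$. For $l\le l'$,

$$\Big|\int\Delta_l\Delta_{l'}\Big|\le Ch_l^{-d}=C2^{-d(l'-l)/2}(h_lh_{l'})^{-d/2},$$

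so $\int\phi^2\le C\sum_le_l^2h_l^{-d}$. For $k\le\bar k$, (S2) gives $J_k\ge c_0J\theta^k/2$, and hence $\sigma^k/J_k\le CR^{2k}/J$. With (A5), this yields

$$\mathrm{var}\{S_k(\phi)\}\le\frac{CR^{2k}}J\Big\{\frac1k\sum_le_l^2h_l^{-d}+\Big(\sum_l|e_l|h_l^t\Big)^2\Big\}.$$

Put $e_l=\psi_k(T_l)$ and sum over $k$, noting that different sizes involve independent groups. Lemma A1 and Minkowski's inequality give

$$\mathrm{var}(\hat g)\le\frac CJ\sum_l\frac{T_l^{2-2\alpha}}{h_l^d\log(eT_l)}+\frac CJ\Big(\sum_lh_l^tT_l^{1-\alpha}\Big)^2.$$

*Step 3: rates.* Let $A_l=h_l^tT_l^{-\alpha}=(Jy_l)^{-\alpha/2}h_l^{-\delta}$. Steps 1 and 2 show that $E|\hat g-g(0)|\le C(h_\ell^s+B_1+B_2^{1/2}+B_3)$, where

$$B_1=\sum_lA_l,\qquad B_2=\sum_l\frac{A_l^2y_l}{\log(eT_l)},\qquad B_3=\sum_lA_l(h_l^\eta y_l)^{1/2}.$$

When $y_l=1$, both $B_2^{1/2}$ and $B_3$ are at most $B_1$. In case (i), $B_1\le CA_\ell\asymp h_\ell^s\asymp J^{-s/(2s+d)}$. If $\delta<0$, then $B_1\le CJ^{-\alpha/2}$ and $h_\ell^s\le CJ^{-t/\eta}\le CJ^{-\alpha/2}$.

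If $\delta=0$, again $h_\ell^s\le CJ^{-\alpha/2}$. Also $\ell\asymp\log J$, and $T_l^2\ge2^{\eta(\ell-l)}$ implies that $y_l/\log(eT_l)\le C\log J$. Therefore

$$B_1=J^{-\alpha/2}\sum_ly_l^{-\alpha/2},\qquad B_2\le CJ^{-\alpha}\log J\sum_ly_l^{-\alpha},\qquad B_3\le CJ^{-\alpha/2}\max_ly_l^{(1-\alpha)/2}.$$

Each of $B_1$, $B_2^{1/2}$ and $B_3$ is thus at most $CJ^{-\alpha/2}(\log J)^{1-\alpha}$. When $t=s$ we have $\alpha=2s/(2s+d)$, which gives (ii).

In case (iii), $h_\ell^{s+\delta}\asymp(J\log J)^{-\alpha/2}$, so that

$$B_1\asymp A_\ell\asymp h_\ell^s\asymp(J\log J)^{-\kappa},\qquad T_\ell^{-\alpha}\asymp h_\ell^{s-t}.\tag{A7}$$

Hence $\log T_l\ge\log T_\ell\ge c\log J$, and $B_2\le CB_1^2$. Since $\eta/2>\delta$, we have $B_3\le CJ^{-\alpha/2}(\log J)^{1/2}$. This is negligible because $\kappa<\alpha/2$, and the upper bounds are proved.

*Step 4: minimum size $k_0$.* Let $\Xi$ be the Taylor polynomial of degree $k_0-2$ of $1/P_T$ at zero. Then $P_T\Xi=1+O(z^{k_0-1})$, so the weights defined by $P_T\Xi$ vanish for $k<k_0$. By (A2), $|P_T|\le C$ on $|z|=a/(2r)$. The $i$th Taylor coefficient of $P_T$, and by induction that of $1/P_T$, is therefore $O(r^i)$. It follows that $|\Xi|\le Cr^{k_0-2}$ on the disc. This multiplies (A2), and hence the error bounds above, by at most $C(\log J)^{k_0-2}$.

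### A·4. A two-point construction

Assume that $b<1$, and let every $f_j$ be uniform on $\mathcal C$. Take finitely many orthogonal functions $v_l$ on $\mathcal C$ with $\int v_l=0$, and put $\nu_l=\int v_l^2$ and $\nu=\sum_l\nu_l$. Let $U$ take values in $[a,b]$. Given $U$, let the $\xi_l$s be independent random signs with $E(\xi_l\mid U)=w_l(U)$. Write

$$V=\sum_l\xi_lv_l,\qquad\mu_{kl}=E\{U^kw_l(U)\},$$

and assume that $|V|\le1-b$. Let $m_0:\mathcal C\to[0,1]$ have integral $b$; unless stated otherwise, $m_0\equiv b$.

Under $\Pi_\pm$, let $m_j$ equal $b$, $m_0$ or $U(1\pm V)$, each with probability $1/3$. Then $0\le m_j\le1$, (H1) holds, and

$$1-p_\pm(x)=\frac13\Big\{b+m_0(x)+E(U)\pm\sum_l\mu_{1l}v_l(x)\Big\}.\tag{A8}$$

The covariates have the same distribution under both hypotheses, and are independent of the $m_j$s. For a group of size $k$ with covariates $x_1,\ldots,x_k$, the probabilities $\pi_\pm$ of a negative test satisfy

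$$\pi_\pm\ge p_2+\lambda b^k/3\ge c\sigma^k,\qquad1-\pi_\pm\ge\lambda(1-b)/3,\qquad\pi_+-\pi_-=\tfrac23\lambda H_k,$$

where

$$H_k=\sum_{S\subset\{1,\ldots,k\},\ |S|\text{ odd}}E\Big\{U^k\prod_{i\in S}V(x_i)\Big\}.$$

Bound the Kullback–Leibler divergence between Bernoulli distributions by the chi-squared divergence. Under (S1), the divergence $\mathcal K$ between the two distributions of the full data then satisfies

$$\mathcal K\le CJ\sum_{k\ge2}R^{-2k}\int_{\mathcal C^k}H_k^2.\tag{A9}$$

The terms of $H_k$ are orthogonal, because $\int V=0$. If there is only one function $v_l$, then $\xi_l^{|S|}=\xi_l$ for odd $|S|$, and so

$$\int H_k^2=\mu_{kl}^2\sum_{i\text{ odd}}\binom ki\nu^i\le k\nu(1+\nu)^k\mu_{kl}^2.\tag{A10}$$

In general $\int V^2=\nu$, so by Jensen's inequality a term with $|S|=i$ has squared norm at most $b^{2k}\nu^i$. Treating $|S|=1$ exactly, we obtain

$$\int H_k^2\le k\sum_l\nu_l\mu_{kl}^2+b^{2k}(k\nu)^3(1+\nu)^k.$$

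Now let $U$ be uniform and $w_l=w_{T_l}$, and suppose that $\nu\max_l\log(eT_l)$ is sufficiently small. Lemma A2 and $b<R$ give

$$\mathcal K\le CJ\sum_l\nu_lT_l^{-2}\log(eT_l)+CJ\nu^3.\tag{A11}$$

By (A10), the last term can be omitted when there is only one $v_l$.

Two probability densities with divergence $\mathcal K$ have a minimum whose integral is at least $e^{-\mathcal K}/2$ (Tsybakov, 2009, Lemma 2.6). By the triangle inequality, if a parameter has values $\vartheta_\pm$ under $\Pi_\pm$, every estimator satisfies

$$\max_\pm E_\pm|\hat\vartheta-\vartheta_\pm|\ge\tfrac14|\vartheta_+-\vartheta_-|\,e^{-\mathcal K}.\tag{A12}$$

### A·5. Lower bounds in Theorem 2

Choose an infinitely differentiable $\varphi$, supported in the interior of $\mathcal C$, with $\varphi=1$ on $[-1/4,1/4]^d$ and $\int\varphi=0$. For a small fixed $\epsilon>0$, let $v_l(x)=\epsilon h_l^t\varphi(x/h_l)$. If $l<l'$, then $v_l$ is constant on the support of $v_{l'}$, so these functions are orthogonal. Also

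$$\nu_l\asymp\epsilon^2h_l^\eta,\qquad\|v_l\|_t\le C\epsilon,\qquad\|v_l\|_s\le C\epsilon h_l^{t-s}.$$

First use a single level $l$, with parameter $T$. For small $\epsilon$ we have $|V|\le1-b$ and $\|m_j\|_t\le b(1+C\epsilon)\le1$, so (H3) holds. By (A8), so does (H2), provided that $T^{-\alpha}h_l^{t-s}=O(1)$. The separation is $|p_+(0)-p_-(0)|\asymp h_l^tT^{-\alpha}$.

In case (i), take $h_l^\eta\asymp J^{-1}$ and $T=1$. In case (iii), take $l=\ell$ and $T^2=Jh_\ell^\eta\log J$, as at (A7). In case (iv), take $h_l^\eta\asymp1/\log J$ and $T^2=J$. Each choice satisfies

$$T^{-\alpha}h_l^{t-s}=O(1),\qquad\nu\log(eT)\le C\epsilon^2,\qquad Jh_l^\eta T^{-2}\log(eT)=O(1).$$

Thus $\mathcal K=O(1)$. The separations are of orders $J^{-s/(2s+d)}$, $(J\log J)^{-\kappa}$ and $J^{-\alpha/2}(\log J)^{-t/\eta}$, respectively, and (A12) gives the stated bounds.

In case (ii), use all levels with $J^{-1}\le h_l^\eta\le J^{-1/2}$. Their number is of order $\log J$. We claim that $\|\sum_le_lv_l\|_t\le C\epsilon$ whenever all $|e_l|\le1$. Derivatives of order $i<t$ are bounded by $C\epsilon\sum_lh_l^{t-i}\le C\epsilon$. If $t$ has fractional part $t'>0$, the increment between $x$ and $x'$ of a derivative of order $\lfloor t\rfloor$ is at most

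$$C\epsilon\sum_l\min\big(h_l^{t'},h_l^{t'-1}|x-x'|\big)\le C\epsilon|x-x'|^{t'}.$$

If $t$ is an integer, the derivatives of order $t$ of the $v_l$s are bounded by $C\epsilon$ and are nonzero on disjoint sets. This proves the claim. Since $s=t$, it follows that $\Pi_\pm\in\mathcal P$ for small $\epsilon$.

Take $T_l^2=Jh_l^\eta(\log J)^2$. Then $\nu=O(J^{-1/2})$, and (A11) gives $\mathcal K=O(1)$. Since $\delta=0$, the separation is of order

$$\sum_lh_l^tT_l^{-\alpha}\asymp J^{-\alpha/2}(\log J)^{1-\alpha}.$$

This completes the proof of Theorem 2.

### A·6. Proofs of Theorem 1 and Corollary 1

Let $P$ be the Chebyshev polynomial of degree $k^*-1$ for $[a,b]$, scaled so that $P(0)=1$. Its maximum modulus on $[a,b]$ is

$$e_*=2/(\tau^{1-k^*}+\tau^{k^*-1})\in[\tau^{k^*-1},2\tau^{k^*-1}],$$

attained with alternating signs at points $u_1<\cdots<u_{k^*}$. The Lagrange weights $\lambda_i=\prod_{i'\ne i}u_{i'}/(u_{i'}-u_i)$ also alternate in sign, and satisfy $\sum_i\lambda_iu_i^{k-1}=I(k=1)$ for $1\le k\le k^*$. In particular, $1=\sum_i\lambda_iP(u_i)=e_*\sum_i|\lambda_i|$.

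In Section A·4, use the single function $v_0=\epsilon\varphi$. Let $U=u_i$ with probability $e_*|\lambda_i|$, and let $w_0(u_i)=\mathrm{sign}(\lambda_i)\,a/u_i$. Then $\Pi_\pm\in\mathcal P$ for a small $\epsilon$ not depending on $k^*$, and $\mu_{k0}=ae_*I(k=1)$ for $1\le k\le k^*$. By (A10) the two distributions of the data coincide. By (A8) the values of $p(0)$ differ by $2\epsilon ae_*/3$.

For the converse, write $P(z)=1-\sum_{k=2}^{k^*}\psi_kz^{k-1}$. In (4), replace $\hat g$ by $\sum_k\psi_kS_k(K_\ell)$, computed with a nonnegative kernel and with $\ell\to\infty$ so slowly that $h_\ell^d\min_kJ_k\to\infty$. Uniformly over $\mathcal P$, its variance tends to zero and, by (1), its absolute bias is at most $e_*g(0)+o(1)$. Since $g(0)\le f(0)$, Theorem 1 follows.

To prove the corollary, note that the expression at (2) is continuous in $(b,R)$ at $(1,1)$. At that point the substitution $y^2=(a-u)/(1-au)$ turns $D(u)^{-1/2}du$ into a constant multiple of $dy/(1+y^2)$. The points $u=a,0,-1$ correspond to $y=0,a^{1/2},1$, so the ratio equals $\alpha^*$.

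For the upper bound, apply Theorem 2 with $b=1$ to the geometric design in Section 2·1, and let $\theta\uparrow1$. For the lower bound, apply it to the subclass with $Q_j\le b'<1$, taking $\theta=C_0=1$, and let $b'\uparrow1$. The latter bound is uniform over all sizes $n_j\ge2$. Since $\kappa$ is continuous in $\alpha$, both exponents tend to $\kappa^*$.

Finally, $\alpha^*>4/5$ if and only if $a>\tan^2(\pi/5)=5-2\sqrt5$. In that case, for $d=1$ and $s=t=2$, Theorem 2(i) applies with a fixed $\theta$ close to one. If $a<5-2\sqrt5$, then $\kappa^*=\alpha^*/2<2/5$, and the last assertion follows from $N\ge J$.

### A·7. Proof of Theorem 3

Throughout, $T=J^{1/2}$ and $\chi=-\Phi'(0)/\Phi(0)=\pi I_0^{-1}D(0)^{-1/2}>0$.

Differentiating (3) gives $\psi_2(T)=r\chi\tanh(\alpha r\log\Lambda)\asymp\log J$. Under (S2), define

$$\hat q=\Big\{1-\sum_{k=2}^{\bar k}\psi_{k+1}(T)S_k(1)\Big\}\Big/\psi_2(T).$$

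We have $E\{S_k(1)\}=E(Q_1^k)$ and $\mathrm{var}\{S_k(1)\}\le CR^{2k}/J$. By (A6),

$$\psi_2(T)\{E(\hat q)-q_0\}=E\{P_T(Q_1)\}+O(T^{1-\alpha}J^{-1/2}).$$

Lemma A1 now shows that the bias and standard deviation of $\hat q$ are both $O(J^{-\alpha/2}/\log J)$.

For the lower bound in (i), let $U$ be uniform on $[a,b]$ and put

$$w^\circ(u)=\{(r\chi)^{-1}-u\}w_T(u),\qquad\tilde w=[w^\circ-E\{w^\circ(U)\}]/2 .$$

For large $J$, $|\tilde w|\le1$. Also $E\{U^kw^\circ(U)\}=\mu_k(T)/(r\chi)-\mu_{k+1}(T)$. The residue in (A3) for $k=0$ is $r\chi\Lambda^{-\alpha r}$, so the leading terms cancel and $E\{w^\circ(U)\}=O(T^{-1})$. By Lemma A2 and (A4), the moments $\tilde\mu_k=E\{U^k\tilde w(U)\}$ therefore satisfy

$$\tilde\mu_0=0,\qquad\tilde\mu_1\asymp T^{-\alpha}/r,\qquad\sum_{k\ge2}\tilde\mu_k^2R^{-2k}\le CT^{-2}.$$

Take uniform covariates and constant functions $m_j$. With probability $1/2$ let $m_j=b$, and otherwise draw its value from the density $(1\pm\tilde w)/(b-a)$ on $[a,b]$. Both models belong to $\mathcal P$, and their values of $q_0$ differ by $\tilde\mu_1$. The argument leading to (A9) gives $\mathcal K\le CJ\sum_{k\ge2}\tilde\mu_k^2R^{-2k}=O(1)$. Part (i) follows from (A12).

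For (ii), use Section A·4 with $m_0(x)=b(1+\epsilon x_1)$, the single function $v(x)=\epsilon x_2(\log J)^{-1/2}$, and $w=w_T$. For small $\epsilon$, both models belong to $\mathcal P$ and (A11) gives $\mathcal K=O(1)$. By (A8), $p_\pm$ is affine, with gradient

$$-\frac\epsilon3\big(b,\ \pm\mu_1(T)(\log J)^{-1/2}\big)^{\mathrm T}.$$

The slopes of the links are bounded away from zero, and the two unit index vectors are at a distance of order $J^{-\alpha/2}(\log J)^{-1/2}$. Now apply (A12).

For (iii), the calculations of Section A·4 remain valid when integrals are taken with respect to the stated covariate distribution, since $x_1$ and $v$ still have mean zero. The same construction gives values of $\gamma$ whose difference is of order $J^{-\alpha/2}(\log J)^{-1/2}$, and (A12) completes the proof.

## References

Brown, H. J. & Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

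Chen, C. L. & Swallow, W. H. (1990). Using group testing to estimate a proportion, and to test the binomial model. *Biometrics* **46**, 1035–1046.

Chen, P., Tebbs, J. M. & Bilder, C. R. (2009). Group testing regression models with fixed and random effects. *Biometrics* **65**, 1270–1278.

Comess, S., Wang, H., Holmes, S. & Donnat, C. (2022). Statistical modeling for practical pooled testing during the COVID-19 pandemic. *Statist. Sci.* **37**, 229–250.

Delaigle, A. & Hall, P. (2012). Nonparametric regression with homogeneous group testing data. *Ann. Statist.* **40**, 131–158.

Delaigle, A. & Hall, P. (2015). Nonparametric methods for group testing data, taking dilution into account. *Biometrika* **102**, 871–887.

Delaigle, A., Hall, P. & Wishart, J. R. (2014). New approaches to non- and semi-parametric regression for univariate and multivariate group testing data. *Biometrika* **101**, 567–585.

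Delaigle, A. & Meister, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.* **106**, 640–650.

Demanet, L. & Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

Donoho, D. L. & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.* **14**, 436–440.

Lendle, S. D., Hudgens, M. G. & Qaqish, B. F. (2012). Group testing for case identification with correlated responses. *Biometrics* **68**, 532–540.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Polyanskiy, Y., Suresh, A. T. & Wu, Y. (2017). Sample complexity of population recovery. In *Proc. 30th Conference on Learning Theory*.

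Polyanskiy, Y. & Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Singh, P. & Singh, P. (2026). What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **60**, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, D., McMahan, C. S., Gallagher, C. M. & Kulasekera, K. B. (2014). Semiparametric group testing regression models. *Biometrika* **101**, 587–598.

Yang, C.-H. & Hong, W.-Y. (2026). Bayesian group testing regression with a shape-free dilution curve for pools of mixed sizes. arXiv:2609.08439.
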